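# Linear Interpolation and Higher-Order Total Variation on Scattered Designs

Claude

*Autonomous unpublished manuscript*

### A Multivariate Counterpart of the Falling Factorial Space

**Abstract.** Univariate trend filtering rests on an $n$-dimensional function space in which the total variation of the $k$th derivative is an $\ell_1$ norm of linear contrasts of the values at the design points. We prove a counterpart for every finite design in $\mathbb R^d$, when $d\ge2$ and $k+1\ge d$. There is a linear interpolation rule whose $k$th order total variation is within a factor $C(k,d)$ of the least possible, for all data. On its range, total variation agrees within a factor $1+\epsilon$ with the $\ell_1$ norm of $O(n/\epsilon^2)$ contrasts. This settles the Sobolev linear extension problem for finite sets at the endpoint $p=1$, in the whole range where that problem is nondegenerate. When $k\ge d$, linear extension is possible from arbitrary sets. These are existence results: we give no fast algorithm, and do not claim that the contrasts are sparse.

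## 1 Introduction

Suppose we observe $y_i=f_0(x_i)+\epsilon_i$ at distinct points $E=\{x_1,\ldots,x_n\}\subseteq\mathbb R^d$, and estimate $f_0$ by solving
$$
\operatorname*{minimize}_{f\in\mathcal V^k}\;\frac12\sum_{i=1}^n\big(y_i-f(x_i)\big)^2+\lambda\,\mathrm{TV}(D^kf),
\qquad \mathrm{TV}(D^kf)=\sum_{|\beta|=k+1}\int_{\mathbb R^d}|\partial^\beta f|. \tag{1}
$$
Here $\mathcal V^k$ contains the continuous functions whose distributional derivatives of order $k+1$ are finite measures. The fitted values solve a problem in $\mathbb R^n$ whose penalty is the *trace seminorm*
$$
\|\theta\|_E=\inf\big\{\mathrm{TV}(D^kf): f\in\mathcal V^k,\ f(x_{1:n})=\theta\big\}.
$$
This paper is about the structure of that seminorm.

### 1.1 Motivation

For $d=1$, Tibshirani (2020) shows that the span of the falling factorial basis, a space of discrete splines, links the discrete and continuous views of (1). Interpolation in this space is linear, and the total variation of the piecewise $k$th derivative is an $\ell_1$ norm of divided differences. He asks whether this basis was a stroke of luck, and closes by pointing to the multivariate case.

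For $d\ge2$ the design has no ordering. It may cluster at many scales, lie near curves or surfaces, and leave holes of every size. The trace space is a quotient of a subspace of $L_1$, and such quotients need not have bounded linear liftings or embed well in $\ell_1$. Our main results say that this one does both, uniformly over designs.

**Theorem 1.** *Let $d\ge2$ and $k+1\ge d$. There is a constant $C=C(k,d)$ such that for every finite design $E\subseteq\mathbb R^d$ there is a linear map $L:\mathbb R^n\to C^\infty(\mathbb R^d)$ with*
$$
(L\theta)(x_{1:n})=\theta,\qquad \mathrm{TV}(D^kL\theta)\le C\|\theta\|_E,\qquad\text{for all }\theta\in\mathbb R^n.
$$

**Theorem 2.** *In the setting of Theorem 1, let $\mathcal H=L(\mathbb R^n)$ and $0<\epsilon\le1$. There is a matrix $\mathbb D$ with $O(n/\epsilon^2)$ rows such that*
$$
\|\mathbb D h(x_{1:n})\|_1\le \mathrm{TV}(D^kh)\le(1+\epsilon)\|\mathbb D h(x_{1:n})\|_1,\qquad h\in\mathcal H.
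$$
*Consequently $(1+\epsilon)^{-1}\|\theta\|_E\le\|\mathbb D\theta\|_1\le C\|\theta\|_E$ for all $\theta$.*

**Corollary 1.** *If $k\ge d\ge2$, then for every nonempty set $E\subseteq\mathbb R^d$, finite or not, there is a linear extension operator from $\mathcal V^k|_E$ to $\mathcal V^k$ of norm at most $C(k,d)$.*

**Remark 1.** The condition $k+1\ge d$ is necessary. A bump of height one and radius $r$ has total variation of order $r^{d-k-1}$. If $k+1<d$, then $\|\theta\|_E=0$ for every $\theta$, whereas only polynomials have zero total variation. The boundary case $k+1=d$ includes the Hessian total variation in the plane.

### 1.2 Summary

- Section 2 reviews related work.
- Section 3 reduces Theorem 1 to a nonlinear statement about a single vector-valued function (Theorem 3).
- Section 4 gives a rule for lifting polynomials from a quotient space along a shrinking sequence of balls.
- Section 5 shows that, apart from errors summable over all locations and scales, only a few local configurations occur.
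- Section 6 combines these tools to prove Theorem 3.
- Section 7 proves Theorem 2 and Corollary 1, and returns to trend filtering.

The proofs of Lemmas 1–5 are in the appendix.

### 1.3 Notation

We write $\mathcal P$ for the real polynomials of degree at most $k$ on $\mathbb R^d$, and $N=\dim\mathcal P$. Polynomials with values in a normed space $Z$ form $\mathcal P\otimes Z$. Derivatives $D^jh$ carry the operator norm, and $T_xh$ is the Taylor polynomial of degree $k$ at $x$. We set $\rho(x)=\operatorname{dist}(x,E)$.

For a closed ball $B=B(a,\delta)$, we write $\lambda B=B(a,\lambda\delta)$, $\operatorname{avg}_B$ for the average over $B$, and $P_B$ for the $L_2(B)$ projection onto polynomials of degree at most $k$. For a polynomial $p$, let
$$
|p|_B=\delta^{-k}\sup_B|p|.
$$
The letter $\ell$ denotes an affine function with unit gradient. Constants in $\lesssim$ and $\asymp$ depend only on $k$, $d$ and parameters declared fixed. They never depend on the design or on the normed spaces involved.

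## 2 Background

### 2.1 Trend filtering

For $d=1$, problem (1) defines the locally adaptive regression spline of Mammen and van de Geer (1997). Its relation to trend filtering is developed in Tibshirani (2014, 2020). Near-minimal univariate interpolation by means of divided differences is classical; see de Boor (1975).

Multivariate versions include trend filtering on lattices (Sadhanala et al., 2021), the Voronoigram for $k=0$ (Hu et al., 2022), and penalized triograms for $k=1$ in the plane (Koenker and Mizera, 2004). Aziznejad et al. (2023) study Hessian total variation as a measure of complexity in learning. Our question is whether a discretization can be equivalent to the full variational penalty on every design.

### 2.2 Extension operators

Linear extension from arbitrary sets goes back to Whitney (1934). Fefferman (2007) constructed such operators for $C^m$. Fefferman, Israel and Luli (2014) did so for the seminorm $\|D^mf\|_{L_p}$ with $p>d$, and raised the question of smaller $p$. Carruth and Israel (2024) related the case $m=d=2$, $1<p<2$ to extension on weighted trees. Jiang and Luli (2026) solved the tree problem for $1<p<\infty$, and the preprint *Planar Sobolev Extension and Trace* (2026) treats the planar problem for $1<p<2$.

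Theorem 1 is the case $p=1$, $m=k+1$. This endpoint behaves differently: Peetre (1979) showed that the boundary trace of $W^{1,1}$ has no bounded linear right inverse. See Tyulenev (2026) for recent work on $p=1$ traces to regular sets. We know of no earlier bound at $p=1$ that is uniform over finite sets in dimension $d\ge2$.

The difficulty is that $D^kf$ can jump across a hypersurface at finite cost. An estimate that pays for the variation in a ball around the design at each scale pays for this jump once per scale. For $p>1$ the maximal theorem can control such sums. For $p=1$ we must arrange to stay on one side of the jump.

**Sources of the method.** The link between linear and vector-valued extension is familiar for Lipschitz functions (Lee and Naor, 2005; Brudnyi and Brudnyi, 2007). Summing errors by restriction to lines follows an idea of Cheeger, Kleiner and Naor (2011). Telescoping the defect in the triangle inequality is standard in quantitative differentiation (Azzam and Schul, 2014). The bounded number of changes of dominant degree in Lemma 1 is related to Fefferman's induction on labels and to the complexity argument of Carruth et al. (2020).

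## 3 Vector-valued interpolation

**Theorem 3.** *Let $d\ge2$, $k+1\ge d$, and let $E$ be finite. Let $Y$ be a subspace of a finite-dimensional normed space $Z$. If $f\in C_c^\infty(\mathbb R^d;Z)$ and $f(E)\subseteq Y$, then there is $F\in C^\infty(\mathbb R^d;Y)$ with $F=f$ on $E$ and*
$$
\int|D^{k+1}F|\lesssim\int|D^{k+1}f|.
$$

The function $F$ may depend on $f$ in any way. Linearity is recovered by duality.

*Proof of Theorem 1, given Theorem 3.* Since $k+1\ge d$, the Sobolev inequality gives $\sup_B|f-P_Bf|\le C_B\,\mathrm{TV}(D^kf)$ on each ball. Hence $\|\cdot\|_E$ is a norm on $\mathbb R^n/\mathcal P|_E$.

Any interpolant can be mollified and then corrected at the design points, at arbitrarily small cost. It can next be replaced by $\chi(f-P_Bf)$, where $\chi$ is a cutoff adapted to a large ball $B$. By Poincaré's inequality this changes total variation by at most a constant factor. We can therefore choose $f_1,\ldots,f_M\in C_c^\infty$ with $\mathrm{TV}(D^kf_l)\lesssim1$, such that the vectors $\theta_l=f_l(x_{1:n})$ span $\mathbb R^n$ and their absolutely convex hull $K$ satisfies
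$$
K+\mathcal P|_E\supseteq\{\theta:\|\theta\|_E\le1\}. \tag{2}
$$

Fix a probability vector $\nu$ with positive entries. Let $Z=\mathbb R^M$ with norm $\sum_l\nu_l|z_l|$, let $f=(f_1,\ldots,f_M)$, and let $Y$ be the span of the linearly independent vectors $f(x_i)$. Write the function given by Theorem 3 as $F=\sum_ih_i\,f(x_i)$. Then $h_i(x_j)=1\{i=j\}$, so $L_\nu\theta=\sum_i\theta_ih_i$ is a linear interpolation rule. The $l$th coordinate of $F$ is $L_\nu\theta_l$, and thus
$$
\sum_l\nu_l\,\mathrm{TV}(D^kL_\nu\theta_l)\lesssim1.
$$
Averaging $\nu$ with the uniform vector extends this bound to every probability vector, at the cost of a factor 2.

The vectors in $\mathbb R^M$ that dominate $(\mathrm{TV}(D^kL'\theta_l))_l$ for some linear interpolation rule $L'$ form a convex set. By hyperplane separation, there is a single rule $L_0$ with $\max_l\mathrm{TV}(D^kL_0\theta_l)\lesssim1$. That is, $\mathrm{TV}(D^kL_0\theta)\lesssim\|\theta\|_K$, where $\|\cdot\|_K$ has unit ball $K$.

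An Auerbach basis gives a projection $\Pi$ onto $\mathcal P|_E$ of $K$-norm at most $N$. Let $R:\mathcal P|_E\to\mathcal P$ be a linear right inverse of restriction, and put $L=L_0(\mathrm{Id}-\Pi)+R\Pi$. By (2), $\|\theta-\Pi\theta\|_K\le(N+1)\|\theta\|_E$, which proves the theorem. ∎

For the proof of Theorem 3, we rescale so that $E$ and the support of $f$ lie in $B(0,1/2)$, and assume $f\ne0$. Let $q:Z\to W=Z/Y$ be the quotient map, and set
$$
g=qf,\qquad \omega=|D^{k+1}f|,\qquad \|\omega\|=\int\omega .
$$
Then $g$ vanishes on $E$, and $|g|$ is the distance from $f$ to $Y$.

## 4 Lifting polynomials

We call $e\in\mathcal P\otimes Z$ a *$K$-lift* of $p\in\mathcal P\otimes W$ if $qe=p$ and $|\psi(e)|\le K|\psi(p)|$ for every linear functional $\psi$ on $\mathcal P$. In particular, $|e(x)|\le K|p(x)|$ for all $x$. An $N$-lift always exists: lift an Auerbach basis of the span of the coefficients of $p$.

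The next lemma chooses lifts that change no faster than the polynomials do, without knowledge of later terms.

**Lemma 1.** *Consider finite sequences of balls $B_i=B(a_i,\delta_i)$ with $\delta_{i+1}=\delta_i/2$ and $|a_{i+1}-a_i|\le2\delta_i$, together with polynomials $g_i\in\mathcal P\otimes W$. There is a rule producing $C(k,d)$-lifts $e_i$ of $g_i$, where $e_i$ depends only on the terms up to $i$, such that*
$$
|e_i-e_{i-1}|_{B_i}\lesssim|g_i-g_{i-1}|_{B_i}.
$$

We use it as follows. Given $S_i\in\mathcal P\otimes Z$, apply the rule to $g_i=qS_i$ and put $F_i=S_i-e_i$. We say that $F_i$ *tracks* $S_i$. These polynomials take values in $Y$, and
$$
|F_i(x)-S_i(x)|\lesssim|qS_i(x)|\ \text{ for all }x,\qquad |F_i-F_{i-1}|_{B_i}\lesssim|S_i-S_{i-1}|_{B_i}. \tag{3}
$$

## 5 Summable errors

### 5.1 Charges

For a ball $B$ of radius $\delta$, define
$$
\tau(B)=|P_Bg|_B,\qquad \operatorname{osc}(B)=\inf_A\operatorname{avg}_B|D^kf-A|,
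$$
where $A$ ranges over constant tensors. We evaluate these only on balls whose radii are bounded powers of 2. Poincaré's inequality holds in any normed target space, with the same constants. It gives
$$
\operatorname{avg}_{x\in B}|T_xh-P_Bh|_B\lesssim\inf_A\operatorname{avg}_B|D^kh-A|,
\qquad \operatorname{osc}(B)\lesssim\delta^{1-d}\int_B\omega. \tag{4}
$$
In particular, if $B'\subseteq B$ has comparable radius, then $\operatorname{osc}(B')+|P_{B'}f-P_Bf|_B\lesssim\operatorname{osc}(B)$. Applying $q$ gives the corresponding bounds for $g$. We use these facts without comment.

A *charge* is a family of numbers $\mu_Q\ge0$, indexed by dyadic cubes $Q$ of side $\delta_Q$, with
$$
\sum_Q\delta_Q^{d-1}\mu_Q\lesssim\|\omega\|,
$$
together with a constant $\Lambda\lesssim1$. We write $\mu(B)$ for the sum of $\mu_Q$ over cubes with $\delta/\Lambda\le\delta_Q\le\Lambda\delta$ and $\operatorname{dist}(Q,B)\le\Lambda\delta$. Then
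$$
\sum_{\delta\text{ dyadic}}\delta^{-1}\int\mu\big(B(x,\delta)\big)\,dx\lesssim\|\omega\|. \tag{5}
$$
Like the letter $C$, the letter $\mu$ may change from line to line. Enlarging it absorbs constant multiples, finite sums, and passage to a nearby ball of comparable radius.

Two examples will be used repeatedly. A given point satisfies $\rho\asymp\delta$ for only boundedly many dyadic $\delta$, so
$$
\delta^{1-d}\int_{B\cap\{\rho\asymp\delta\}}\omega\le\mu(B). \tag{6}
$$
Also, since $f$ has compact support, $\tau(B)+\operatorname{osc}(B)\le\mu(B)$ for balls of radius $\asymp1$ in a bounded region.

### 5.2 Propagation along segments

Fix $\alpha=2^{-d-4}$. Write $\omega[x,x']$ for the integral of $\omega$ along the segment $[x,x']$. The first lemma allows us to ignore a small fraction of points or segments.

**Lemma 2.**

(a) *Fix $M\ge2$, and let $u$ be $D^kf$ or $D^kg$. If $|u-A|\le s$ on a fraction at least $1-2\alpha$ of $MB$, then $\operatorname{avg}_B|u-A|\le2s+\mu(B)$.*

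(b) *Let $B,B'$ be nearby balls of comparable radii. If $\omega[x,x']\le s$ for a fraction at least $1-\alpha$ of the pairs in $B\times2B'$, then*
$$
\operatorname{osc}(B')\lesssim s+\mu(B),\qquad |P_{B'}f-P_Bf|_B\lesssim\operatorname{osc}(B)+s+\mu(B).
$$

Given a polynomial $p$ and a ball $B$ of radius $\delta$, consider the numbers $\delta^{j-k}|D^jp(c)|$, $j=0,\ldots,k$. We say that $p$ is *$\kappa$-low* at $c$ if those with $j<k$ sum to at least $\kappa|p|_B$. We say it is *$\kappa$-mixed* at $c$ if two of the numbers are at least $\kappa|p|_B$. Mixed implies low.

**Lemma 3.** *Fix $\kappa,\lambda>0$. There are $\epsilon_0,C>0$ such that for each $\epsilon'>0$ there is a charge $\mu$ with the following property. Let $B,B'$ have radii within a factor $\lambda$, with $2B'\subseteq\lambda B$. Let $p\in\mathcal P\otimes W$ and $t=|p|_B$ satisfy*
$$
\operatorname{avg}_{x\in B}|T_xg-p|_B\le\epsilon_0t,\qquad t>\mu(B).
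$$

(a) *If $p$ is $\kappa$-low along $[x,x']$ for a fraction at least $1-\alpha/4$ of the pairs in $B\times2B'$, then*
$$
\operatorname{osc}(B')\le\epsilon't,\qquad |P_{B'}f-P_Bf|_B\le C\operatorname{osc}(B)+\epsilon't.
$$

(b) *If $p$ is $\kappa$-mixed along these segments, then the same bounds also hold with $\mu(B)$ in place of $\epsilon't$.*

### 5.3 Design points and half-spaces

Order $E$ so that each point is farthest from the set of its predecessors (Gonzalez, 1985). Let $r_z$ be the distance from $z$ to its predecessors, with $r_z=\infty$ for the first point. For every $s>0$, the set $\{z:r_z\ge s\}$ is $s$-separated, and every design point is within $s$ of it.

Since $g$ vanishes on $E$, its local polynomial fits should nearly vanish there too. The next lemma controls the exceptions. It is the only step in the proof of Theorem 3 that needs $k+1\ge d$.

**Lemma 4.** *Fix $\kappa>0$. There are $\epsilon_0>0$ and a charge $\mu$ with the following property. Let $z\in E$, $B=B(z,\delta)$, $p=P_Bg$, and suppose*
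$$
\operatorname{osc}(B)\le\epsilon_0\tau(B),\qquad |p(z)|\ge\kappa\delta^k\tau(B).
$$
*If either (i) $|p-p(z)|_B\ge\kappa\tau(B)$, or (ii) $\kappa\delta\le r_z\le\delta/\kappa$, then $\tau(B)\le\mu(B)$.*

When the top degree part of the fit is significant, one configuration remains: the design outlines an empty half-space.

**Lemma 5.** *Fix $\kappa,\eta>0$. There are $\epsilon_0>0$ and a charge $\mu$ with the following property. Let $B=B(a,\delta)$ satisfy*
$$
\rho(a)\le100\delta,\qquad \operatorname{osc}(B)\le\epsilon_0\tau(B),\qquad |D^kP_Bg|\ge\kappa\tau(B),\qquad \tau(B)>\mu(B).
$$
*Then there are $w\in W$ and $\ell$ with $\ell(a)\ge0$ such that:*

(a) *$|\rho(c)-\ell(c)|\le\delta$ for all $c\in200B$ with $\ell(c)\ge0$;*

(b) *if $B'=B$, or $B'=B(b,\delta')$ with $\delta'\in\{\delta,2\delta\}$, $b\in200B$ and $\ell(b)\ge5\delta$, then*
$$
|P_{B'}g-w\ell^k|_B\le\eta\tau(B),\qquad |P_{B'}f-P_Bf|_B\lesssim\operatorname{osc}(B)+\mu(B).
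$$

## 6 Constructing the interpolant

### 6.1 Cells and paths

Let $\delta_i=2^{-i}$ for $i=0,\ldots,I$, where $I$ will be large. A *cell* of level $i$ is a ball $B(a,\delta_i)$ with $a\in(\delta_i/d)\mathbb Z^d$. At each level, fix a nonnegative smooth partition of unity subordinate to the cells, whose $j$th derivatives are $O(\delta_i^{-j})$.

A cell is *occupied* if $\rho(a)\le10\delta_i$, and *free* otherwise. A *path* $\pi$ is a sequence of cells $B(a_i,\delta_i)$, $i=0,1,\ldots$, with a common point in $B(0,1)$. It stops at its first free cell, or at level $I$. Let $\varphi_\pi$ be the product of the partition functions of its cells. Then $\sum_\pi\varphi_\pi=1$ on $B(0,1)$.

Suppose that polynomials $p_\pi$ depend only on the cells of level at most $i$, among the paths through a point $x$. Summing out the later cells and applying the Leibniz rule, with $\sum_{j\le i}\delta_j^{-1}\le2\delta_i^{-1}$, gives
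$$
\Big|D^{k+1}\sum_\pi\varphi_\pi p_\pi\Big|(x)\lesssim\delta_i^{-1}\max_{\pi\text{ through }x}|p_\pi-p|_{B(x,\delta_i)} \tag{7}
$$
for any fixed polynomial $p$ of degree at most $k$.

### 6.2 Calm cells

For a cell $B$, put $B^*=2^{12}B$. An occupied cell of positive level is *calm* if
$$
|D^kP_{B^*}g|+\operatorname{osc}(B^*)<\epsilon\,\tau(B^*),
$$
where $\epsilon=\epsilon(k,d)$ is a small constant. An *anchor* for a cell $B(a,\delta)$ is a ball $B(b,\delta)$ with $|b-a|\le50\delta$.

**Lemma 6.** *For small enough $\epsilon$, the following hold.*

(a) *Each calm cell can be given a nonempty compact set of admissible anchors with this property: if $B,B'$ are consecutive calm cells on a path and $A$ is admissible for $B$, then some $A'$ admissible for $B'$ has $|P_{A'}f-P_Af|_B\le\mu(B)$.*

(b) *If a calm cell $B$ meets an occupied cell that is not calm, and their levels differ by at most one, then $\tau(B^*)\le\mu(B)$.*

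*Proof.* (a) Call a calm cell $B=B(a,\delta)$ *smooth* if $\operatorname{osc}(2^9B)\le\mu_1(B)$, and *creased* otherwise. Here $\mu_1$ is a charge, chosen large enough for the argument below. In particular, on a creased cell $\tau(B^*)$ exceeds the thresholds needed for Lemmas 3 and 4.

Let $p=P_{B^*}g$, and fix a small $\eta=\eta(k,d)$. We claim that on a creased cell,
$$
|p-w\ell^j|_{B^*}\le\eta\tau(B^*)\quad\text{for some }w,\ \ell\text{ and }j\ge1,\text{ with }|\ell(a)|\le11\delta. \tag{8}
$$

For a nonzero polynomial, the points at which only one of the derivatives $D^jp$ is nonzero are its centers of homogeneity. They form an affine subspace, possibly empty. Almost every segment in $2^{10}B$ misses this subspace, unless the polynomial is constant, or equals $w\ell^j$ with $\{\ell=0\}$ meeting $2^{10}B$.

The coefficients of $p$ span a space of dimension at most $N$, which is uniformly isomorphic to a Euclidean space. Compactness therefore gives $\kappa=\kappa(\eta)>0$ such that one of three cases holds. We choose $\epsilon$ small in terms of $\kappa$.

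1. *The polynomial $p$ is $\kappa$-mixed along a fraction at least $1-\alpha/4$ of the segments in $2^{10}B$.* Lemma 3(b), for the balls $2^{10}B$ and $2^9B$, shows that the cell is smooth.

2. *The polynomial $p$ is within $\eta\tau(B^*)$ of a constant.* Let $\beta=\beta(d)$ be small. If $E\cap2^{11}B$ has diameter at most $\beta\delta$, then a fraction at least $1-\alpha/2$ of the segments in $2^{10}B$ stay at distance $\beta\delta$ or more from $E$, because $d\ge2$. By (6), Markov's inequality and Lemma 2(b), the cell is smooth. If the diameter is larger, there are two points with $r_z\ge\beta\delta/3$ within $\delta$ of $2^{11}B$. The later one has $r_z\asymp\delta$. Lemma 4(ii) then gives $\tau(B^*)\le\mu(B)$, so again the cell is smooth.

3. *The polynomial $p$ is within $\eta\tau(B^*)$ of $w\ell^j$, with $j\ge1$ and $|\ell(a)|\le2^{10}\delta$.* If $|\ell(a)|>11\delta$, a design point $z\in10B$ has $|\ell(z)|\ge\delta$. Lemma 4(i) then shows that the cell is smooth.

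This proves (8). For a smooth cell, declare every anchor admissible. For a creased cell, fix $\ell$ as in (8), and admit the anchors $B(b,\delta)$ with $|\ell(b)|\ge4\delta$.

If $B$ or $B'$ is smooth, its $2^9$-fold enlargement contains all anchors of both cells, and the assertion follows. Suppose both are creased, and let $\ell$ belong to $B$. Choose its sign so that $\ell\ge3\delta$ on $A$.

The center $a'$ of $B'$ has $|\ell(a')|\le13\delta$. Hence $B(a',25\delta)\cap\{\ell\ge2\delta\}$ contains a ball of radius $5\delta$, and therefore the center of an admissible anchor $A'$ for $B'$. The convex hull of $2A$ and $2A'$ lies in $\{\ell\ge\delta\}$. By (8), $p$ is mixed there with a constant depending only on $k,d$. Lemma 3(b), applied to $(A,A)$ and then to $(A,A')$, gives $\operatorname{osc}(A)\le\mu(B)$ and the required bound.

(b) Cells of level one are covered by the second example in Section 5.1. For the others, let $t=\tau(B^*)$, and suppose $t$ exceeds a sufficiently large charge.

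Since $|D^kp|<\epsilon t$, the polynomial $p$ is low throughout $2^{15}B$, with a constant depending only on $k,d$. Lemma 3(a) gives $\operatorname{osc}(2^{14}B)\le\epsilon't$, where we may take $\epsilon'$ much smaller than $\epsilon$. The neighboring cell can then fail to be calm only if $|D^kp|\ge c\epsilon t$, with $c=c(k,d)>0$.

For small enough $\epsilon'$, Lemma 5 now applies to $B$. It shows that $p$ is close to $w\ell^k$, with $0\le\ell(a)\le11\delta$. Thus $|D^kp|\ge c't$, with $c'>0$ independent of $\epsilon$. This contradicts calmness if $\epsilon<c'$. ∎

### 6.3 The polynomial on a path

We assign a polynomial $F_\pi\in\mathcal P\otimes Y$ to each path. In each case we select anchors $A_i$ on a range of consecutive levels. We let $F_{\pi,i}$ track $S_i=P_{A_i}f$ along the cells of $\pi$ as in (3), from coarse to fine, and take $F_\pi$ to be the last term. Ties are broken by fixed rules.

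**Downward rule.** Suppose the last occupied cell of $\pi$ is calm. Use the longest run of calm cells ending there. Give its first cell a fixed admissible anchor. Give each later cell an admissible anchor minimizing $|S_i-S_{i-1}|_{B(a_i,\delta_i)}$.

**Upward rule.** Suppose $\pi$ ends in a free cell whose predecessor is not calm. Use this free cell as its own anchor, and choose the coarser anchors recursively. Given $A_i=B(b_i,\delta_i)$, let $A_{i-1}=B(b_{i-1},\delta_{i-1})$ be the lexicographically first free cell such that
$$
|b_{i-1}-a_{i-1}|\le50\delta_{i-1},\qquad \rho>\delta_i\ \text{ on }[b_i,b_{i-1}]. \tag{9}
$$
Stop at level zero, or when no such cell exists.

**Remaining paths.** These end at level $I$ in an occupied cell that is not calm. Use that cell as the only anchor.

Finally, set $F^0=\sum_\pi\varphi_\pi F_\pi$.

### 6.4 Bounding the total variation

**Lemma 7.** *For $I$ large enough, and all $x$ with $|x|<1$,*
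$$
|D^{k+1}F^0(x)|\le\sum_{i=0}^I\delta_i^{-1}\mu\big(B(x,\delta_i)\big).
$$

*Proof.* We consider only cells containing $x$, paths through $x$, and their anchors. Let $i_0$ be the finest level with an occupied cell. Then $i_0\ge2$, and $\rho(x)\le11\delta_{i_0}$, so all coarser cells are occupied. Each path has its last occupied cell at level $i_0-1$ or $i_0$.

We will use the following consequence of (3) and (7):

> (∗) The lemma holds at $x$ if the last anchors of all paths lie in one nearby ball $B$ of radius $\asymp\delta_{i_0}$ with $\tau(B)+\operatorname{osc}(B)\le\mu(B)$.

Indeed, every $F_\pi$ is then within $\mu(B)$ of $P_Bf$.

**Case 1: some cell of level $i_0-1$ or $i_0$ is calm.** Let $j$ be the finest level with an occupied cell that is not calm. If $j\ge i_0-1$, then Lemma 6(b) and (∗) apply, with the enlargement $B^*$ of the calm cell.

If $j\le i_0-2$, all cells of level $j+1$ are calm, and every path follows the downward rule. By Lemma 6(b) and (3), each $F_{\pi,j+1}$ is within $\mu$ of $P_{B(x,\delta_{j+1})}f$. By Lemma 6(a) and (3), each later increment $F_{\pi,i}-F_{\pi,i-1}$ is at most $\mu(B(x,\delta_i))$. Set the increments to zero after the last occupied cell. Each term depends only on the cells up to its own level, so we can telescope and apply (7) term by term.

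**Case 2: no such cell is calm, and $i_0=I$.** Let $z$ be the design point nearest to $x$. If $D^jg(z)\ne0$ for some $j<k$, then $\tau$ tends to infinity on balls shrinking to $z$, while $D^kf$ stays bounded. For large $I$, the occupied cells of level $I$ near $z$ would then be calm.

Hence all these derivatives vanish, and $\tau+\operatorname{osc}=O_f(1)$ on balls of radius $\asymp\delta_I$ about $z$. The total weight of these terms is $O_f(n\delta_I^{d-1})$, which is at most $\|\omega\|$ for large $I$. They therefore form a charge, and (∗) applies.

**Case 3: no such cell is calm, and $i_0<I$.** Every path follows the upward rule. Each anchor $A=B(b,\delta_i)$ satisfies $10\delta_i<\rho(b)\le100\delta_i$. Thus $\operatorname{osc}(A)\le\mu(A)$ by (4) and (6).

Call an anchor *cheap* if $\tau(A)\le\mu_2(A)$. The charge $\mu_2$ is chosen large enough that all anchors of level zero are cheap, and that the other anchors meet the hypotheses on $\operatorname{osc}$ and $\mu$ in the uses of Lemmas 3 and 5 below, unless they are cheap. We work upward from level $i_0+1$, and stop at the first level $j$ with a cheap anchor.

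If $j=i_0+1$, all last anchors lie in $B(x,2\delta_{i_0})$. On this ball $\rho\asymp\delta_{i_0}$, since $\rho(x)>9\delta_{i_0+1}$. So (∗) applies.

Otherwise, we maintain two properties at each level $i$ that we reach:

- Any two anchor centers of level $i$ are joined by a segment on which $\rho>\delta_i$.
- Unless we stop at level $i$, each anchor $A$ of this level has $|D^kP_Ag|\ge\kappa_2\tau(A)$, where $\kappa_2>0$ is a small constant.

At level $i_0+1$ the first property is clear. If the second failed for $A$, then $P_Ag$ would be low throughout $2^{15}A$. Apply Lemma 3(a) to $A$ and $2^{14}A$, with $\kappa_2$, $\epsilon'$ and $\operatorname{osc}(A)/\tau(A)$ much smaller than $\epsilon$. It shows that the predecessor of $A$ is calm, a contradiction.

Now suppose both properties hold at a level $i$ with no cheap anchor. Apply Lemma 5 to one anchor of this level, with $\kappa=\kappa_2$ and small $\eta$, to obtain $\ell$. All points considered next lie within $200\delta_i$ of its center.

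By Lemma 5(a), a segment on which $\rho>\delta_i$ cannot meet $\{\ell=0\}$. Hence every anchor center $b_i$ has $\ell(b_i)>9\delta_i$. For a nearby free cell of level $i-1$, the second condition in (9) therefore holds if and only if $\ell(b_{i-1})>0$. A cell satisfying (9) exists, as we see by rounding $b_i+15\delta_i\nabla\ell$ to the lattice. It follows that the choice made in (9) depends on $a_{i-1}$ alone, and not on $b_i$.

All anchors of level $i-1$ have centers in $\{\ell>19\delta_i\}$. When $i-1=i_0$, this includes the free cells at which paths end, since their centers are within $3\delta_i$ of $b_i$. The first property passes to level $i-1$ by Lemma 5(a). The second passes by Lemma 5(b), because $|\ell|\lesssim\delta_i$ on these anchors. Lemma 5(b) also shows that the polynomials $P_Af$, over all anchors of levels $i$ and $i-1$, are within $\mu(B(x,\delta_i))$ of each other.

At level $j$ one anchor is cheap. By the last observation and (3), all the $F_{\pi,j}$ are within $\mu(B(x,\delta_j))$ of one polynomial. Each later increment is at most $\mu(B(x,\delta_i))$.

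For $j\le i<i_0$, the anchor $A_i$ is determined by $a_i$. The coarser anchors are determined by $A_i$ and $a_0,\ldots,a_{i-1}$. Thus $F_{\pi,i}$ depends only on the cells up to level $i$. We telescope from level $j$ and apply (7), using level $i_0+1$ for the terms of levels $i_0$ and $i_0+1$. ∎

*Proof of Theorem 3.* By Lemma 7 and (5), $\int_{B(0,1)}|D^{k+1}F^0|\lesssim\|\omega\|$.

Every path through a design point $z$ reaches level $I$, and its last polynomial satisfies $S_I(z)=f(z)+O_f(\delta_I^{k+1})$. Since $qf(z)=0$, (3) gives $F^0(z)-f(z)=O_f(\delta_I^{k+1})$. These errors lie in $Y$. Removing them with bumps of radius $\delta_I$ costs $O_f(n\delta_I^d)$, which is at most $\|\omega\|$ for large $I$. Call the result $F^1$.

Take a cutoff $\chi$ supported in the open unit ball and equal to one on $B(0,1/2)$. Set $F=\chi F^1+(1-\chi)P_{B(0,1)}F^1$. Poincaré's inequality gives $\int|D^{k+1}F|\lesssim\|\omega\|$. ∎

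## 7 Representation and trend filtering

We use Theorem 1 of Reis and Rothvoss (2026). For every real matrix $\mathbb A$ with $n$ columns and every $0<\epsilon\le1$, there is a nonnegative diagonal matrix $\mathbb W$ with $O(n/\epsilon^2)$ nonzero entries such that
$$
(1-\epsilon)\|\mathbb A\theta\|_1\le\|\mathbb W\mathbb A\theta\|_1\le(1+\epsilon)\|\mathbb A\theta\|_1\qquad\text{for all }\theta.
$$

*Proof of Theorem 2.* The map $\theta\mapsto(\partial^\beta L\theta)_{|\beta|=k+1}$ has finite-dimensional range in $L_1$. Integrating over the sets of a sufficiently fine finite partition gives a matrix $\mathbb A$ for which $\|\mathbb A\theta\|_1$ approximates $\mathrm{TV}(D^kL\theta)$ with relative error at most $\epsilon/10$, for all $\theta$. Apply the quoted result with $\epsilon/10$, delete the zero rows, and rescale. The last assertion follows from $\|\theta\|_E\le\mathrm{TV}(D^kL\theta)\le C\|\theta\|_E$. ∎

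*Proof of Corollary 1.* Take finite sets $E_1\subseteq E_2\subseteq\cdots$ with union dense in $E$, such that every member of $\mathcal P$ vanishing on $E_1$ vanishes on $E$. Let $L_n$ be the operator of Theorem 1 for $E_n$. Let $\Pi$ project $\mathcal P$ onto the polynomials vanishing on $E$, fix a ball $B$, and put $h_n=(\mathrm{Id}-\Pi P_B)L_n(\theta|_{E_n})$.

By the Sobolev inequality, $h_n-P_Bh_n$ is locally bounded, uniformly in $n$. It is also locally equicontinuous, because $k+1>d$. The polynomials $P_Bh_n$ lie in $\ker\Pi$ and are bounded on $E_1$, so they are bounded too.

The limit of $h_n$ along a fixed nonprincipal ultrafilter therefore exists locally uniformly. It is linear in $\theta$ and equals $\theta$ on $E$. The norm bound follows from lower semicontinuity of total variation. ∎

**Remark 2.** Under the assumptions of Theorem 1, take $\mathbb D$ from Theorem 2 with $\epsilon=1$, and let $\hat\theta$ solve the generalized lasso problem
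$$
\operatorname*{minimize}_\theta\;\tfrac12\|y-\theta\|_2^2+\lambda\|\mathbb D\theta\|_1 .
$$
Then $\hat f=L\hat\theta$ satisfies, for every $y$, every $\lambda\ge0$ and every $f\in\mathcal V^k$,
$$
\tfrac12\|y-\hat f(x_{1:n})\|_2^2+\tfrac\lambda2\,\mathrm{TV}(D^k\hat f)\le\tfrac12\|y-f(x_{1:n})\|_2^2+C\lambda\,\mathrm{TV}(D^kf).
$$
There is no approximation error term, and no condition on the spacing of the design. The same comparison holds for any loss that depends only on the fitted values.

## 8 Discussion

Two features of univariate discrete splines persist, up to constants, for all finite designs when $k+1\ge d$. One linear space of dimension $n$ interpolates all data with nearly minimal total variation. On that space, total variation is an $\ell_1$ norm of $O(n)$ contrasts.

The third feature, bandedness, is not addressed here. Our operator comes from a separation argument, and the rows of $\mathbb D$ may involve many design points. It remains open whether each row can involve a bounded number of points, and whether $L$ and $\mathbb D$ can be computed in nearly linear time. We have also made no attempt to control $C(k,d)$, and Corollary 1 leaves open the case of infinite sets when $k+1=d$.

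## Appendix A: Proofs

### A.1 Proof of Lemma 1

We first show that the dominant degree of a slowly perturbed polynomial can change only a bounded number of times.

**Lemma 8.** *Fix an integer $M$ and $0<c<1$. There are $H,\epsilon_1>0$ with the following property. Let each index $\xi$ have a degree $j(\xi)\in\{0,\ldots,M\}$. Let real numbers $s_i(\xi)$, with $R_i=\sup_\xi|s_i(\xi)|\in(0,\infty)$, satisfy*
$$
|s_i(\xi)-2^{-j(\xi)}s_{i-1}(\xi)|\le\beta_iR_i,\qquad \sum_i\beta_i\le\epsilon_1 .
$$
*Suppose $|s_o(\xi)|\ge cR_o$, and $|s_l(\xi)|<R_l/H$ at a later time $l$. Then every $\xi'$ with $|s_l(\xi')|\ge cR_l$ has $j(\xi')<j(\xi)$.*

*Proof.* Multiply all numbers at time $i$ by $2^{j(\xi)(i-o)}/R_o$. Up to the errors, $s_i(\xi)$ is now constant, terms of degree at least $j(\xi)$ do not grow, and the other terms at least double at each step.

Let $i_1$ be the first time at which $R_i>8/c$. Up to and including that time, $R_i\le2^{M+4}/c$. For small $\epsilon_1$ the accumulated errors are at most $c/2$, so $|s_i(\xi)|\ge c/2$. With $H=2^{M+5}/c^2$, it follows that $i_1$ exists and $i_1<l$.

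Let $h_i$ be the supremum of $|s_i|/R_i$ over indices of degree at least $j(\xi)$. Then $h_{i_1}\le c/4$. Whenever $h_{i-1}<1$, we have $(1+\beta_i)R_i\ge2R_{i-1}$, and hence $h_i\le h_{i-1}+\beta_i$. Thus $h_l\le c/4+\epsilon_1<c$. ∎

**Setup.** Give $\mathcal P$ the Euclidean norms
$$
|p|_i^2=\sum_{|\beta|\le k}\delta_i^{2|\beta|}|\partial^\beta p(a_i)|^2,
$$
and use the induced norms on exterior powers. For vector-valued $p$, put $|p|_i=\sup|w^*p|_i$, the supremum being over functionals of norm at most one. This is comparable to $\delta_i^k|p|_{B_i}$. Define
$$
n_i=|g_i-g_{i-1}|_i,\qquad V_r(i)=\max_{|w_1^*|,\ldots,|w_r^*|\le1}|w_1^*g_i\wedge\cdots\wedge w_r^*g_i|_i,\qquad \sigma_r=V_r/V_{r-1},
$$
with $V_0=1$, and $\sigma_r=0$ if $V_r=0$. By John's theorem, $\sigma_r(i)$ is comparable to the $r$th semiaxis of an ellipsoid approximating $\{w^*g_i:|w^*|\le1\}$. In particular $\sigma_{r+1}\lesssim\sigma_r$ and $\sigma_{N+1}=0$. By the Hahn–Banach theorem, if $e$ is a $K$-lift of $g_i$ and $|z^*|\le1$, then
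$$
z^*e=w^*g_i\quad\text{for some }w^*\text{ with }|w^*|\le K. \tag{10}
$$

Fix a small $\epsilon_2=\epsilon_2(k,d)$. Call a time interval $[o,l]$ *$r$-quiet* if $\sum_{o<i\le l}n_i/\sigma_r(i)\le\epsilon_2$, where a term with zero denominator is infinite. Every interval is $0$-quiet by convention. We prove the following statement by downward induction on $r$.

> For each $K$ there are $K'$ and a rule, using no later terms, that continues any $K$-lift $e_o$ over any $r$-quiet interval by $K'$-lifts with $|e_i-e_{i-1}|_i\le K'n_i$.

For $r=N+1$, quiet intervals are single points and there is nothing to prove. The case $r=0$, started from an $N$-lift, is Lemma 1. Assume the statement for $r+1$. Below, $K_1,K_2$ may depend on $K$ and $\epsilon_2$, but implicit constants depend on neither.

**Averaged restarts.** Let
$$
t_i=\sum_{o<j\le i}\min\Big\{1,\frac{n_j}{\epsilon_2\sigma_{r+1}(j)}\Big\}.
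$$
For $u\in[0,1)$, split time into blocks on which $\lfloor t_i+u\rfloor$ is constant. Each block is $(r+1)$-quiet. Start the first block with $e_o$, start each later block with a fresh $N$-lift, and apply the rule for $r+1$. Averaging over $u$ gives $K_1$-lifts $b_i$.

A block starts at time $i$ with probability $t_i-t_{i-1}$. If $r=0$, the jump at a restart is $\lesssim K_1(\sigma_1(i)+n_i)$. So $e_i=b_i$ has the required increments.

**Pivots.** Let $r\ge1$ and $\beta_i=n_i/\sigma_r(i)$. At time $o$, choose functionals $w_1^*,\ldots,w_r^*$ attaining $V_r(o)$. Put
$$
\gamma_i^m=w_m^*g_i,\qquad \Omega_i=\gamma_i^1\wedge\cdots\wedge\gamma_i^r,\qquad \Gamma_i=\operatorname{span}\{\gamma_i^1,\ldots,\gamma_i^r\}.
$$
By multilinearity, any wedge of this form changes at step $i$ by $\lesssim\beta_iV_r(i)$.

Keep these functionals through the first time at which $|\Omega_i|_i<V_r(i)/H'$, where $H'$ is a large constant. If $\epsilon_2$ is small, then $|\Omega_i|_i\gtrsim V_r(i)$ still holds at that time. Then restart the whole construction, with the current lift as the initial lift.

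To count these restarts, expand in monomials centered at the last center of the sequence. This point is within $4\delta_i$ of each $a_i$, and it is used only in the analysis. The norm $|\cdot|_i$ on $\bigwedge^r\mathcal P$ is uniformly equivalent to a weighted maximum of fixed coordinates, with weights $\delta_i^j$ and $0\le j\le kN$. Apply Lemma 8, with an index consisting of a coordinate and an $r$-tuple of functionals. For large $H'$, the degree of a largest weighted coordinate of the newly chosen $\Omega$ drops at each restart. There are thus at most $kN$ restarts. It suffices to treat an interval with fixed functionals, on which $|\Omega_i|_i\asymp V_r(i)$.

**Correction.** Each $w^*g_i$ with $|w^*|\le1$ is within $V_{r+1}(i)/|\Omega_i|_i\lesssim\sigma_{r+1}(i)$ of $\Gamma_i$. By (10), the jump at the start of a block is therefore $\lesssim K_1(\sigma_{r+1}(i)+n_i)$ modulo $\Gamma_i\otimes Z$. After averaging over $u$, the increment $b_i-b_{i-1}$ is within $K_2n_i$ of $\Gamma_i\otimes Z$.

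Subtract an $N$-lift of $g_i-g_{i-1}$ from $b_i-b_{i-1}$. The result lies in $\mathcal P\otimes Y$. Project it orthogonally in the first factor onto $\Gamma_i\otimes Y$, and write the projection as $\sum_m\gamma_i^m\otimes(y_i^m-y_{i-1}^m)$, with $y_o^m=0$. Define
$$
e_i=b_i-\sum_m\gamma_i^m\otimes y_i^m,\qquad \bar y=\max_{i,m}|y_i^m|.
$$
After enlarging $K_2$, each $e_i$ is a $(K_2+r\bar y)$-lift, and $|e_i-e_{i-1}|_i\le(K_2+r\bar y)n_i$. It remains to bound $\bar y$.

Fix $m$ and $|z^*|\le1$. Let $\zeta_i$ be $\Omega_i$ with its $m$th factor replaced by $z^*e_i$. By (10) and multilinearity,
$$
|\zeta_i+z^*(y_i^m)\Omega_i|_i\lesssim K_2|\Omega_i|_i,\qquad |\zeta_i-\zeta_{i-1}|_i\lesssim(K_2+\bar y)\beta_i|\Omega_i|_i. \tag{11}
$$
Apply Lemma 8 again, now to the coordinates of $\Omega_i$. It splits time into boundedly many intervals, sharing endpoints, on each of which one weighted coordinate is comparable to $|\Omega_i|_i$.

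On such an interval, starting at $o'$, the corresponding unweighted coordinate of $\Omega_i$ varies by a factor at most 2, since $\sum\beta_i\le\epsilon_2$. Taking this coordinate in (11) and summing gives
$$
|z^*(y_i^m)|\lesssim|z^*(y_{o'}^m)|+K_2+\epsilon_2\bar y.
$$
Iterating over the intervals yields $\bar y\lesssim K_2+\epsilon_2\bar y$. For small $\epsilon_2$ this gives $\bar y\lesssim K_2$, and completes the induction. ∎

### A.2 Proof of Lemma 2

(a) Define
$$
\Delta(x,h)=|u(x+h)-u(x)|+|u(x-h)-u(x)|-|u(x+h)-u(x-h)|\ge0,
$$
and $G(h)=\int|u(x+h)-u(x)|\,dx\le|h|\,\|\omega\|$. Since $\int\Delta(x,h)\,dx=2G(h)-G(2h)$, the following sum telescopes:
$$
\sum_{\delta\text{ dyadic}}\delta^{-1}\int\Delta(x,\delta h)\,dx\le2|h|\,\|\omega\|.
$$
Thus the averages of $\Delta(x,\delta_Qh)$ over $x\in Q$ and $|h|\le M/2$ form a charge.

For each $x\in B$, at least half of the vectors $h$ with $|h|\le M\delta/2$ satisfy $|u(x\pm h)-A|\le s$. For those, $|u(x)-A|\le2s+\Delta(x,h)/2$. Average over $h$ and $x$.

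(b) For at least half of the points $x\in B$, we have $\omega[x,x']\le s$ for a fraction at least $1-2\alpha$ of the points $x'\in2B'$. By (4), we can choose such an $x$ with $|T_xf-P_Bf|_B\lesssim\operatorname{osc}(B)$. Taylor's formula gives $|T_{x'}f-T_xf|_B\lesssim s$ for those $x'$.

Part (a), with $A=D^kf(x)$, now bounds $\operatorname{osc}(B')$. Those points $x'$ fill at least half of $B'$, so one of them also satisfies $|T_{x'}f-P_{B'}f|_B\lesssim\operatorname{osc}(B')$. The triangle inequality finishes the proof. ∎

### A.3 Proof of Lemma 3

Write $t(x,\delta)=|T_xg|_{B(x,\delta)}$ and $m_c(\delta)=\sum_{j<k}\delta^{j-k}|D^jg(c)|$. Taylor's formula gives
$$
|D^jg(c)-D^j(T_xg)(c)|\le|c-x|^{k-j}\,\omega[x,c],\qquad 0\le j\le k. \tag{12}
$$

**An estimate on lines.** Fix $\kappa'>0$, and then a sufficiently small $\epsilon''>0$. On an oriented line, call $(x,\delta)$ *bad* if there is $x'\in[x,x+2\lambda\delta]$ such that $T_xg$ is $\kappa'$-low along $[x,x']$, relative to $B(x,\delta)$, and $\omega[x,x']\ge\epsilon''t(x,\delta)>0$. We claim that
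$$
\sum_\delta\delta^{-1}\int_{\text{bad}}t(x,\delta)\,dx\lesssim\int_{\text{line}}\omega. \tag{13}
$$

For a bad pair, consider the points $c\in[x,x']$ at which $\omega[x,c]$ lies between $\epsilon''t(x,\delta)/2$ and $\epsilon''t(x,\delta)$. They carry $\omega$-mass $\epsilon''t(x,\delta)/2$. By (12), they satisfy $m_c(\delta)\asymp t(x,\delta)\asymp\omega[x,c]$. By Fubini's theorem, it suffices to show for each $c$ that the set
$$
\mathcal S_c=\big\{(x,\delta):0\le c-x\le2\lambda\delta,\ \ \omega[x,c]\asymp m_c(\delta)>0\big\}
$$
has bounded measure with respect to $\sum_\delta\delta^{-1}dx$.

Let $s$ be the supremum of $c-x$ on $\mathcal S_c$. Choose $(x_*,\delta_*)\in\mathcal S_c$ with $c-x_*\ge s/2$ and $\omega[x_*,c]\ge\omega[c-s,c]/2$. Every $(x,\delta)\in\mathcal S_c$ then has $m_c(\delta)\lesssim m_c(\delta_*)$. Since $m_c(\delta/2)\ge2m_c(\delta)$, this forces $\delta\gtrsim\delta_*\gtrsim s$. The measure is therefore at most $\sum_{\delta\gtrsim s}s/\delta\lesssim1$, which proves (13).

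**Part (a).** By Markov's inequality, $|T_xg-p|_B\le4\epsilon_0t/\alpha$ outside a fraction $\alpha/4$ of $B$. For small $\epsilon_0$, at least $1-\alpha/2$ of the pairs therefore have $t(x,\delta)\asymp t$ and $T_xg$ $\kappa'$-low along $[x,x']$, with $\kappa'\asymp\kappa$.

Integrate (13) over all lines. In polar coordinates about $x$, this shows that $t$ times the fraction of these pairs with $\omega[x,x']\ge\epsilon''t(x,\delta)$ is bounded by a charge. If $t$ exceeds a large multiple of this charge, that fraction is at most $\alpha/4$. Lemma 2(b) now gives (a), once $\epsilon''$ is small and $\mu$ is enlarged.

**Part (b).** For the pairs retained in (a), $T_xg$ is now mixed along $[x,x']$. By (12), at each $c\in[x,x']$ two of the numbers $\delta^{j-k}|D^jg(c)|$ are comparable to $t$, and hence to each other. For a given $c$, this confines $\delta$ to a set $\mathcal D(c)$ of boundedly many dyadic values.

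The average of $\omega[x,x']$ over the retained pairs is thus
$$
\lesssim\delta^{1-d}\int_{\lambda B}\omega(c)\,1\{\delta\in\mathcal D(c)\}\,dc,
$$
which is bounded by a charge. Discard a further fraction $\alpha/4$ by Markov's inequality, and apply Lemma 2(b). ∎

### A.4 Proof of Lemma 4

Let $t=\tau(B)>0$. For dyadic $s\le\delta$, put $U(s)=\operatorname{avg}_{B(z,s)}|D^kg-D^kp|$. Then $U(\delta)\lesssim\epsilon_0t$. Markov's inequality and Lemma 2(a) give
$$
U(s)\le\alpha^{-1}U(Ms)+\mu_0\big(B(z,s)\big),\qquad Ms\le\delta.
$$
Fix a power of two $M$ with $\alpha^{-1}M^{1-d}\le1/2$. The charge $\mu_0$ is then independent of $\kappa$ and $\epsilon_0$. Multiplying by $(s/\delta)^{d-1}$ and summing, we obtain
$$
\sum_{\sigma\le s\le\delta}(s/\delta)^{d-1}U(s)\lesssim\epsilon_0t+\Xi(\sigma),\qquad\text{where}\quad \Xi(\sigma)=\sum_{\sigma\le s\le\delta}(s/\delta)^{d-1}\mu_0\big(B(z,s)\big).
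$$
By (4), successive projections of $g$ differ by $\lesssim s^kU(s)$ on $B(z,s)$. Since $k\ge d-1$, it follows that
$$
\operatorname{avg}_{B(z,\sigma)}|g-p|\lesssim\delta^k\big(\epsilon_0t+\Xi(\sigma)\big). \tag{14}
$$
Let $\sigma\to0$ and use $g(z)=0$. For small $\epsilon_0$, this gives $\Xi(0+)\gtrsim\kappa t$.

We treat the two cases separately. For each dyadic cube of side $\delta$, retain the point $z$ in it that satisfies the hypotheses with the largest $t$, if there is one. We must show that $\sum\delta^{d-1}t\lesssim\|\omega\|$ over the retained pairs $(z,\delta)$.

In case (ii), use $\delta^{d-1}t\lesssim\sum_{s\le\delta}s^{d-1}\mu_0(B(z,s))$. Each $z$ occurs with boundedly many $\delta$. The points contributing at scale $s$ have $r_z\ge\kappa s$, so they are $\kappa s$-separated. Hence each term of $\mu_0$ is used boundedly often.

In case (i), let $\sigma$ be the largest scale with $\Xi(\sigma)\ge\epsilon_0t$, and use only the terms with $\sigma\le s\le\delta$. For $\sigma<s\le\delta$, (14) gives
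$$
\operatorname{avg}_{B(z,s)}|g-p(z)|\lesssim\kappa^{-1}(\epsilon_0+s/\delta)\,|p(z)|. \tag{15}
$$
Suppose another pair $(z',\delta')$, with $\delta'$ much smaller than $\delta$, uses the same term of $\mu_0$. Then $\sigma\lesssim\delta'$ and $|z-z'|\lesssim\delta'$. So $B(z',\delta')\subseteq B(z,s)$ for some $s>\sigma$ with $s\asymp\delta'$.

By (15), the projection of $g$ on $B(z',\delta')$ is constant up to a relative error $\lesssim\kappa^{-1}(\epsilon_0+\delta'/\delta)$. For small $\epsilon_0$ and $\delta'/\delta$, this contradicts (i) for $(z',\delta')$. Thus the pairs using a given term have comparable radii, and there are boundedly many of them. ∎

### A.5 Proof of Lemma 5

**An estimate on lines.** For a polynomial $p$ with $D^kp\ne0$, define
$$
\varrho(p;c)=\rho(c)+\max_{j<k}\Big(\frac{|D^jp(c)|}{|D^kp|}\Big)^{1/(k-j)},\qquad \varrho(x)=\varrho(T_xg;x).
$$
Fix $\kappa'>0$, and write $u=D^kg$. On a given line, call $x$ *transversal* if $u(x)\ne0$, $\varrho(x)>0$, and $\varrho(T_xg;c)\ge\kappa'(\varrho(x)+|c-x|)$ for all $c$ on the line. We claim that
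$$
\int_{\text{transversal}}\frac{|u(x)|}{\varrho(x)}\,dx\lesssim\int_{\text{line}}\omega. \tag{16}
$$

The derivative of $\log|u|$ along the line is at most $\omega/|u|$ in absolute value, and $u$ has compact support. So the measure $\omega/|u|$ has infinite mass near each end of each component of $\{u\ne0\}$. Cut the components into intervals $J$ of mass $\beta$, where $\beta$ is small in terms of $\kappa'$. On each $J$, the function $|u|$ is constant within a factor 2, and $\int_J\omega\asymp\beta|u|$.

For transversal $x,x'\in J$, (12) gives
$$
\kappa'\big(\varrho(x)+|x-x'|\big)\le\varrho(T_xg;x')\le2\varrho(x')+(2\beta)^{1/k}|x-x'|.
$$
Hence $|x-x'|\lesssim\varrho(x')$ and, by symmetry, $\varrho(x)\asymp\varrho(x')$. The contribution of $J$ to (16) is therefore $\lesssim\sup_J|u|\lesssim\int_J\omega$, as claimed.

**Finding the hyperplane.** Let $p=P_Bg$, and normalize so that $\delta=\tau(B)=1$. As in Lemma 6, we may identify the span of the coefficients of $p$ with a Euclidean space. The possible pairs $(p,\rho)$ then lie in a compact set, where the 1-Lipschitz functions $\rho$ carry the topology of local uniform convergence.

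For a pair in this set, let $\Sigma=\{c:D^jp(c)=0\text{ for all }j<k\}$. This is an affine subspace, possibly empty. If it is a hyperplane, then $p=w\ell^k$ with $|\ell(a)|\lesssim1$.

Unless $\Sigma$ is a hyperplane on which $\rho$ vanishes, there is a line through an interior point $x$ of $B$ that misses $\Sigma\cap\{\rho=0\}$, and along which $D^{k-1}p$ is not constant. On this line, $\varrho(p;c)/(1+|c-x|)$ is bounded below. The bound persists for nearby lines and nearby pairs $(p,\rho)$.

Fix a large $\lambda=\lambda(\kappa)$, and shrink $\eta$ as needed below. By compactness there is $\kappa''>0$ such that, in the original units, one of the following holds.

1. For a fraction at least $\kappa''$ of the points $x\in B$ and lines through them, $\varrho(p;c)\ge\kappa''(\delta+|c-x|)$ along the line.
2. We have $|p-w\ell^k|_B\le\eta\tau(B)/2$ with $0\le\ell(a)\lesssim\delta$, and $\rho\le\delta$ on $\{\ell=0\}\cap\lambda B$.

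Consider the first case, with $\epsilon_0$ small in terms of $\kappa''$. By (4) and Markov's inequality, a fraction at least $\kappa''/2$ of the points and lines are transversal for a suitable $\kappa'$, with $\varrho(x)\asymp\delta$ and $|u(x)|\asymp\tau(B)$. Integrate (16) over all lines, and assign each $x$ to the scale $\varrho(x)$. This bounds $\tau(B)$ by a charge. The hypothesis $\tau(B)>\mu(B)$ therefore leaves only the second case.

**The positive side.** The ball $B_0=B(a+\tfrac\delta2\nabla\ell,\delta/4)$ lies in $B\cap\{\ell\ge\delta/4\}$. The polynomial $w\ell^k$ is mixed on $\lambda B\cap\{\ell\ge\delta/4\}$, with a constant depending only on $\kappa,k,d$. For small $\eta$ and $\epsilon_0$, Lemma 3 applies to this polynomial, with initial ball $B_0$ and any of the balls $B'\ne B$ in (b). Parts (a) and (b) of that lemma give the two bounds in (b). For $B'=B$, these bounds are immediate.

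Suppose that some $z\in E\cap500B$ has $\ell(z)\ge\delta$. Lemma 3 also applies with $B'=B(z,\delta/4)$. It shows that $\operatorname{osc}(B')$ is as small a multiple of $\tau(B)$ as we wish, and that $P_{B'}g$ is close to $w\ell^k$. Lemma 4(i) then bounds $\tau(B)$ by a charge, which is excluded by enlarging $\mu$. So $\ell<\delta$ on $E\cap500B$.

The design point nearest to any $c\in200B$ lies in $500B$, so $\rho(c)\ge\ell(c)-\delta$. If $\ell(c)\ge0$, projecting $c$ onto $\{\ell=0\}$ gives $\rho(c)\le\ell(c)+\delta$. This proves (a). ∎
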